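# UNLIMITED SAMPLING OF SPARSE SIGNALS BY INDUCTION ON THE NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhandari, Krahmer and Raskar [1] showed that a low-pass filtered spike train can be recovered from finitely many modulo samples, up to a common additive multiple of the modulus. Their theorem asks for oversampling and for a number of samples linear in the sparsity and the dynamic range. It also presupposes that the unfolded samples determine the spikes. In this paper, we give a short constructive proof under the same assumptions. The analysis of high-order differences and of their repeated summation is replaced by one induction: taking a first difference costs one sample and halves the amplitude bound, and the differences have a small mean. The only analytic tool is Bernstein's inequality. The proof also improves the constants in both sampling conditions. We verify the presupposition in the classical periodic setting and show that it cannot be dropped in general.

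**Index Terms**— Bernstein's inequality, finite rate of innovation (FRI), modulo samples, sparse recovery, unlimited sampling.

## 1. INTRODUCTION

### 1.1. Sparse Signals and Their Modulo Samples

Consider $K\ge1$ spikes observed through a known real filter $\psi$ of bandwidth $\pi$,

$$g(t)=(s_K*\psi)(t)=\sum_{k=0}^{K-1}c_k\,\psi(t-t_k).\tag{1}$$

The locations $t_k$ are distinct, the amplitudes $c_k$ are real and non-zero, and $\|s_K\|_{TV}=\sum_k|c_k|$. For a $\tau$-periodic spike train, $t_k\in[0,\tau)$ and $\psi$ denotes the periodized filter. This is the reading under which equations (1) and (11) of [1] hold.

A self-reset analog-to-digital converter with threshold $\lambda>0$ does not record the samples $g_n=g(nT)$. It records

$$y_n=\mathcal M_\lambda(g_n),\qquad n=0,\dots,N-1,\tag{2}$$

where $\mathcal M_\lambda(x)$ is the element of $[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$. Given a bound $\beta_g\ge\|\psi\|_\infty\|s_K\|_{TV}$, the main result of [1] (Theorem 3 there) says that $s_K$ can be recovered from (2), up to additive multiples of $2\lambda$, if

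$$T\le\frac1{2\pi e}\quad\text{and}\quad N\ge 2K+1+7\frac{\beta_g}{\lambda}.\tag{3}$$

Two conventions enter this statement. First, recovery *up to additive multiples of $2\lambda$* means that one obtains $g_n+2\lambda\kappa$ for a single unknown integer $\kappa$, and obtains $s_K$ once $\kappa$ is given (cf. [1, Sec. 3.3]). Second, the problem is taken to be solvable in the absence of folding:

> **(I)** The unfolded samples $g_0,\dots,g_{N-1}$ determine $s_K$.

In [1], this premise is imported from FRI sampling theory [4, 5], in the stronger form that $2K+1$ consecutive samples suffice. We state it explicitly because it is necessary for recovery and fails for some filters (Section 3.3).

### 1.2. Earlier Proofs and Related Work

The proof in [1] builds on [2] (see also [3]) and has four stages.

1. Bound the $L$-th differences of $g_n$, using Taylor's theorem, Stirling's formula and Bernstein's inequality.
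2. Choose $L$ so that these differences lie below $\lambda$, and extract them from the data.
3. Recover the residual $g_n-y_n$ by repeated summation. Each summation constant is found from a double sum over a window of length $6\beta_g/\lambda$. The estimate contains an error term that grows exponentially with the order and must be balanced against $L$.
4. Count the samples used by the window and by the differences.

The simplest version known to us is due to Yan et al. [6]. They shorten the first stage with the mean value theorem for divided differences, which removes the factor $e$. They retain the choice of $L$, the double sums and an order-dependent window.

Other approaches work under different hypotheses. Liang and Wahls [7] find the summation constants by least squares, given a sufficiently accurate estimate of the residual. The results of [8, 9] hold at any rate above Nyquist, for infinitely many samples of a finite-energy signal. For spike trains, Bhandari [10] exploits the sparsity of the folds, and Mulleti and Eldar [11, 12] use specially designed kernels.

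### 1.3. Our Contribution

We replace all four stages by an induction on $N$, whose base case is a single sample. No difference order, residual, double sum or window is needed. This has two consequences:

1) We obtain a self-contained proof of the theorem of [1]. Under (I), it applies as soon as $T\le 1/(2\pi)$ and $N>1+2\beta_g/\lambda$.

2) The proof gives an unfolding algorithm for exact data, whose only inputs are the modulo samples and $\lambda$.

Unwrapping by differences goes back to Itoh [13]. The ideas that oversampling shrinks differences and that boundedness fixes summation constants come from [2]. Our contribution is the induction that combines them. The final passage from unfolded samples to spikes is Prony's classical method, as used in [4].

## 2. DIFFERENCES OF BANDLIMITED SIGNALS

Let $\mathcal B_\pi$ be the space of bounded continuous real functions whose distributional Fourier transform is supported in $[-\pi,\pi]$. It is translation invariant, and it contains both the finite-energy and the periodic $\pi$-bandlimited functions. Bernstein's inequality [14, Ch. 11] states that every $g\in\mathcal B_\pi$ is smooth and satisfies $\|g'\|_\infty\le\pi\|g\|_\infty$.

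We write $(\Delta g)(t)=g(t+T)-g(t)$ for functions and $(\Delta y)_n=y_{n+1}-y_n$ for sequences.

**Lemma 1.** *If $g\in\mathcal B_\pi$ and $0<T\le 1/(2\pi)$, then $\Delta g\in\mathcal B_\pi$ and $\|\Delta g\|_\infty\le\frac12\|g\|_\infty$.*

*Proof.* The first claim follows from translation invariance. The mean value theorem gives $\|\Delta g\|_\infty\le T\|g'\|_\infty\le\pi T\|g\|_\infty$. ∎

This is the first-order case of the bound in [6, Lemma 1].

## 3. RECOVERING SPARSE SIGNALS FROM MODULO SAMPLES

Throughout this section, $0<T\le1/(2\pi)$. We first unfold the samples of an arbitrary $g\in\mathcal B_\pi$ and then specialize to (1).

### 3.1. Local Reconstruction by Induction

To unfold $N$ samples, we unfold their $N-1$ differences, remove the common offset and sum.

---

**Algorithm 1:** $\mathrm{Unfold}(y_0,\dots,y_{N-1})$

**Data:** The threshold $\lambda$ and real numbers $y_n\equiv g_n \pmod{2\lambda}$.

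**Result:** Estimates $\tilde g_0,\dots,\tilde g_{N-1}$.

1) If $N=1$, return $\tilde g_0=y_0$.

2) Compute $(v_0,\dots,v_{N-2})=\mathrm{Unfold}(\Delta y)$.

3) Let $a$ be a multiple of $2\lambda$ nearest to the mean of the $v_n$.

4) Return $\tilde g_n=y_0+\sum_{i=0}^{n-1}(v_i-a)$ for $n=0,\dots,N-1$.

---

We prove by induction on $N$ that the output is $\tilde g_n=g_n+(y_0-g_0)$ for every $g\in\mathcal B_\pi$ and all $y_n\equiv g_n\pmod{2\lambda}$, provided that

$$N=1\qquad\text{or}\qquad 2\|g\|_\infty<(N-1)\lambda.\tag{4}$$

The case $N=1$ is immediate. Let $N\ge2$, and put $h=\Delta g$ and $h_n=h(nT)$, so that $(\Delta y)_n\equiv h_n\pmod{2\lambda}$. The pair $(h,N-1)$ again satisfies (4). This is trivial for $N=2$, and for $N\ge3$ Lemma 1 gives

$$2\|h\|_\infty\le\|g\|_\infty<\tfrac12(N-1)\lambda\le(N-2)\lambda .$$

By the induction hypothesis, $v_n=h_n+b$ for one number $b\in2\lambda\mathbb Z$. The mean of the $h_n$ telescopes, so

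$$\left|\frac1{N-1}\sum_{n=0}^{N-2}v_n-b\right|=\frac{|g_{N-1}-g_0|}{N-1}\le\frac{2\|g\|_\infty}{N-1}<\lambda .$$

Hence $a=b$, and Step 4 returns $y_0+\sum_{i<n}h_i=g_n+(y_0-g_0)$. This completes the induction and proves the following theorem.

**Theorem 1** (Local reconstruction). *Let $g\in\mathcal B_\pi$, $0<T\le1/(2\pi)$ and $N>1+2\|g\|_\infty/\lambda$. Applied to the modulo samples (2), Algorithm 1 returns $g_n+2\lambda\kappa$ for $n=0,\dots,N-1$, where $\kappa\in\mathbb Z$ does not depend on $n$.*

### 3.2. A Sufficient Condition for Sparse Recovery

For $g$ in (1), we have $g\in\mathcal B_\pi$, and the triangle inequality gives

$$\|g\|_\infty\le\|\psi\|_\infty\|s_K\|_{TV}\le\beta_g .$$

As in [1], this is the only use of $\beta_g$. If $N>1+2\beta_g/\lambda$, Theorem 1 yields all $N$ samples up to a common multiple of $2\lambda$, and by (I) the samples determine $s_K$. Since (3) implies both of our sampling conditions, the theorem of [1] is proved.

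For completeness, we also prove (I) in the periodic setting of [4]. Let $\omega_0=2\pi/\tau$ and

$$\psi(t)=\sum_{|m|\le M}\hat\psi_m e^{jm\omega_0t},\qquad M\omega_0\le\pi.\tag{5}$$

The numbers $u_k=e^{-j\omega_0t_k}$ are distinct, and

$$g_n=\sum_{|m|\le M}\hat\psi_m\hat s_m\left(e^{jm\omega_0T}\right)^n,\qquad \hat s_m=\sum_{k=0}^{K-1}c_ku_k^m.\tag{6}$$

The nodes $e^{jm\omega_0T}$ are distinct because $|m\omega_0T|<\pi$. If $N\ge2M+1$, the Vandermonde system (6) therefore determines every product $\hat\psi_m\hat s_m$. A common offset in the $g_n$ changes only the product with $m=0$.

Suppose that $\hat\psi_m\neq0$ for $2K$ consecutive indices $m_0,\dots,m_0+2K-1$, so that $\hat s_m$ is known there. For a monic polynomial $P(z)=\sum_{i=0}^Kp_iz^i$,

$$\sum_{i=0}^Kp_i\,\hat s_{m+i}=\sum_{k=0}^{K-1}c_kP(u_k)\,u_k^m,\qquad m=m_0,\dots,m_0+K-1 .$$

The $K\times K$ matrix $(u_k^m)$ is invertible, so these $K$ expressions vanish exactly when $P(z)=\prod_k(z-u_k)$. Setting the left-hand sides to zero thus determines $P$, and hence the $t_k$. The $c_k$ follow from $K$ consecutive values of $\hat s_m$ by inverting the same matrix. Taking $m_0=-K$ or $m_0=1$, we arrive at the main result.

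**Theorem 2** (Unlimited sampling of sparse signals). *Let $g=s_K*\psi$ be as in (1), with $\psi\in\mathcal B_\pi$ known and $\beta_g\ge\|\psi\|_\infty\|s_K\|_{TV}$. Assume (3), or merely*

$$0<T\le\frac1{2\pi}\quad\text{and}\quad N>1+2\frac{\beta_g}{\lambda}.\tag{7}$$

*(a) The modulo samples (2) determine $g_0,\dots,g_{N-1}$ up to a common multiple of $2\lambda$. Under (I), they determine $s_K$ up to this ambiguity.*

*(b) Premise (I) holds if $\psi$ has the form (5) with $M\ge K$, $N\ge2M+1$ and $\hat\psi_m\ne0$ for $|m|\le K$. At the critical bandwidth $M=K$, the requirement on $N$ already follows from (3).*

*(c) If $\psi$ has the form (5) with $M\ge2K$, $N\ge2M+1$ and $\hat\psi_m\ne0$ for $1\le m\le2K$, then the modulo samples determine $s_K$ without ambiguity.*

Part (a) contains Theorem 3 of [1]. Removing the offset at the spike-estimation stage, as in (c), was considered earlier in [12].

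### 3.3. Examples

**The experiment of [1].** There, $K=3$, $\tau=10$, $\lambda=1/4$, $\beta_g=3.2511$ and the filter is a sinc. Condition (3) requires $N=99$, whereas (7) holds with $N=28$. Since $M\le5$, Theorem 2(b) applies to these 28 samples.

**The offset cannot always be removed.** Let $K=M=1$ and $\psi(t)=1+\cos\omega_0t$. A spike of amplitude $\lambda$ at $0$ gives $\lambda+\lambda\cos\omega_0t$. A spike of amplitude $-\lambda$ at $\tau/2$ gives $-\lambda+\lambda\cos\omega_0t$. These two signals have the same modulo samples.

**Premise (I) cannot be dropped.** Fix $K$ and $0<T\le1/(2\pi e)$. Take $M=K+4$, $N=2M$ and $\tau>2M$. With $t_*=(M-\frac12)T$ and $\theta_i=(i+\frac12)\omega_0T$, let

$$\psi(t)=\prod_{i=0}^{M-1}\bigl(\cos(\omega_0(t-t_*))-\cos\theta_i\bigr).$$

In the variable $z=-e^{j\omega_0(t-t_*)}$, each factor equals $-\frac12(z+2\cos\theta_i+z^{-1})$, and $\cos\theta_i>0$. Thus $\hat\psi_m\neq0$ for all $|m|\le M$.

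Nevertheless, $\psi$ vanishes at $0,T,\dots,(N-1)T$. Take any $K$-sparse signal with a spike at $0$, scaled so that $\beta_g=\lambda$ is a valid bound. Then (3) holds, yet changing the sign of that spike changes neither $\|s_K\|_{TV}$ nor any of the $N$ unfolded samples. The theorem of [1] must therefore be read with its premise (I), even for filters with no zero in the passband.

## 4. CONCLUSION

We proved the sparse sampling theorem of [1] by induction on the number of samples. The argument rests on two facts: differencing preserves condition (4), and (4) places the mean of the differences in $(-\lambda,\lambda)$.

Like the theorem of [1], our results concern exact samples. Algorithm 1 takes differences down to a single entry, which can amplify measurement and rounding errors exponentially in $N$, and we make no stability claim for it. Guarantees for noisy data with differences of limited order are given in [3, 6].

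## 5. REFERENCES

[1] A. Bhandari, F. Krahmer, and R. Raskar, "Unlimited sampling of sparse signals," in *Proc. IEEE ICASSP*, 2018.

[2] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling," in *Proc. SampTA*, 2017, pp. 31–35. arXiv:1707.06340.

[3] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:1905.03901.

[4] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[5] L. Li and T. P. Speed, "Parametric deconvolution of positive spike trains," *Annals of Statistics*, pp. 1279–1301, 2000.

[6] W. Yan, Z. Li, L. Gan, H. Liu, and G. Li, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971, 2025.

[7] Z. Liang and S. Wahls, "Modulo sampling via neural estimation and difference-based correction," arXiv:2612.07593, 2026.

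[8] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, 2019. arXiv:1903.12289.

[9] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[10] A. Bhandari, "Back in the US-SR: Unlimited sampling and sparse super-resolution with its hardware validation," *IEEE Signal Process. Lett.*, 2022. arXiv:2207.13230.

[11] S. Mulleti and Y. C. Eldar, "Modulo sampling of FRI signals," *IEEE Access*, 2024. doi:10.1109/ACCESS.2024.3394035.

[12] S. Mulleti and Y. C. Eldar, "High-dynamic range ADC for finite-rate-of-innovation signals," in *Proc. IEEE ICASSP*, 2023.

[13] K. Itoh, "Analysis of the phase unwrapping algorithm," *Applied Optics*, vol. 21, no. 14, p. 2470, 1982.

[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.
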